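# Distribution-Free Learning of Linear Rankings from I.I.D. Pairs under Tsybakov Noise of Any Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning a ranking function from noisy comparisons of two instances drawn independently from the same unknown distribution on $[-1,1]^N$, when the Bayes-optimal ranking is linear. AUC maximization is the case in which the comparisons come from binary labels. The usual reduction to classification over pairs yields a noisy halfspace problem, which is believed to be intractable even for bounded (Massart) noise. We show that the product structure of the pairs makes ranking tractable under much heavier noise. Under Tsybakov noise with constant $A\ge1$ and any exponent $\beta\in(0,1]$, and for every instance distribution, we find a linear ranking function with regret at most $\varepsilon$ on the pairs of margin at least $\rho$. The method uses $(AN\log_2(2/\rho)/\varepsilon)^{O(1/\beta)}$ examples and arithmetic operations. For features of bounded bit length no margin is needed. Conversely, unless Massart halfspaces can be learned to optimal error in polynomial time, the exponent must be $\Omega(1/\beta)$, and Tsybakov's polynomial bound cannot be relaxed to any subpolynomial one.

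## 1 Introduction

A ranking function is judged by how often it puts two random instances in the right order. For binary labels this measure is the AUC. For real labels or direct preferences it is a rank correlation. If the ranking function is linear, the task becomes binary classification of the differences $x-x'$, and most methods minimize a convex surrogate over these differences.

This reduction forgets that the pairs come from a product distribution. Suehiro, Hatano and Takimoto [19] used products to shrink the 1-norm soft margin problem over pairs, by restricting its dual to product distributions. Their guarantee concerns the surrogate. The underlying goal is to optimize the ranking measure itself on noisy data, and for that goal the reduction loses much more. Under the subexponential hardness of LWE, halfspaces cannot be learned to optimal error in polynomial time even when each label is flipped with probability at most a small constant [9].

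In this paper, we show that the product structure removes this obstacle, and we determine how much noise it allows. Let $\kappa(x,x')$ be the expected outcome of comparing two independent draws from an arbitrary distribution on $[-1,1]^N$. We assume that the sign of $\kappa$ never contradicts some linear ranking. Tsybakov's condition [21] says that the strictly ordered pairs with $|\kappa|<s$ have probability at most $As^\beta$. Apart from this, an adversary may choose the noise rate of every pair, arbitrarily close to $1/2$.

First, we give an algorithm that outputs a linear ranking function with regret at most $\varepsilon$ on the pairs of margin at least $\rho$. For $A\geq 1$ and $\beta\le1$ it takes $(AN\log_2(2/\rho)/\varepsilon)^{O(1/\beta)}$ arithmetic operations (Corollary 8). The margin enters only through its logarithm, so it can be dropped for features of bounded bit length. This follows from a more general theorem (Theorem 7), which also permits many uninformative pairs, provided that they rarely enclose informative ones. That theorem covers AUC maximization with a linear Bayes ranking when comparisons are silently erased at unknown, pair-dependent rates that obey a Tsybakov-type bound (Corollary 9).

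Second, we show that the noise condition is sharp, assuming that Massart halfspaces cannot be learned to optimal error in polynomial time. The exponent of $1/\varepsilon$ must be $\Omega(1/\beta)$, and no bound of the form $s^{o(1)}$ can replace $As^\beta$ (Theorem 10). The barrier is computational, since $O(N/\varepsilon^2)$ examples suffice for empirical risk minimization at any noise level.

The main difficulty is that a few strong labels can outweigh many weak ones. If the labels are used as they are, the tolerable mass of pairs with $|\kappa|<s$ shrinks as a power of $s$. This is harmless for bounded noise, but it excludes small $\beta$. Our main tool (Lemma 2) produces synthetic labels whose correlation with the target does not depend on $s$. We use them to split the instances into nearly homogeneous cells. We then show that every bad ranking is worse than random on a suitably weighted product of two cells. Such a certificate gives a cutting plane. The degree of our polynomial bound is very large, and we make no claim of practicality.

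Several lines of work are related. Clémençon et al. [5] analyzed empirical risk minimization for ranking under low noise, and Han [14] introduced the maximum rank correlation estimator. Neither gives an efficient algorithm. The Isotron [17] learns from instance labels with a monotone Lipschitz link. Noisy sorting [2, 18] compares each item many times, Hopkins et al. [16] choose their comparisons, and Fotakis et al. [11] treat linear label ranking with bounded noise and Gaussian features. For halfspaces under arbitrary distributions, random classification noise is tractable [1, 6], while for Massart noise the efficient algorithms reach only the upper bound on the noise rate [7, 4].

The closest work is that of Diakonikolas et al. [8]. They learn homogeneous halfspaces with Tsybakov noise under distributions with concentration and two-sided density bounds, such as isotropic log-concave ones. We take from them the plan of certifying non-optimality by reweighting. They also use label-weighted moments of degree two for a warm start. Our other borrowed ingredients are outlier removal [1, 10], the boosting argument behind regularity and multicalibration [20, 15, 12], cutting planes for noisy halfspaces [6, 4], and inverse-margin weights [3].

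## 2 Preliminaries

As in [19], we have $N\ge2$ base ranking functions with values in $[-1,1]$. We identify an instance with its vector of values, so that $\mathcal X\subseteq[-1,1]^N$. Let $\mathcal F$ be the set of functions $x\mapsto w\cdot x$ with $w$ in the probability simplex. Signed weights are obtained by adding the negated features.

An example is a triple $(x,x',y)$, where $x$ and $x'$ are independent draws from an unknown distribution $D$, and $y\in[-1,1]$. Let $\kappa(x,x')=\mathbb E[y\mid x,x']$. We take $\kappa$ to be antisymmetric, which is enforced by swapping the instances and negating $y$ with probability $1/2$. The *mass* of a set of instances or pairs is its probability under $D$ or $D\times D$. We write $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$ and $a_\pm=\max(\pm a,0)$.

Throughout, we assume that the Bayes-optimal ranking is linear. That is, there is $f^*(x)=w^*\cdot x$ in $\mathcal F$ such that
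$$\kappa(x,x')\ge0\quad\text{whenever}\quad f^*(x)\ge f^*(x').\tag{1}$$
The *margin* of the pair $(x,x')$ is $f^*(x)-f^*(x')$. Define
$$\mathrm{Reg}_\rho(f)=\mathbb E\big[\kappa(x,x');\ f^*(x)-f^*(x')\ge\rho,\ f(x)\le f(x')\big].$$
The concordance $\mathrm{Con}(f)=\mathbb E[y;f(x)>f(x')]$ satisfies, by antisymmetry,
$$\mathrm{Reg}_0(f)\le \mathrm{Con}(f^*)-\mathrm{Con}(f)\le2\,\mathrm{Reg}_0(f).\tag{2}$$
Suppose that the instances have labels $Y,Y'\in\{0,1\}$ with mean $\pi$, and that $y=Y-Y'$. Then, with ties counted as one half,
$$\mathrm{AUC}(f)=\frac12+\frac{\mathrm{Con}(f)}{2\pi(1-\pi)}.\tag{3}$$

We say that the features have $b$ bits if they are multiples of $2^{-b}$. The following standard fact lets us replace $\mathrm{Reg}_\rho$ by $\mathrm{Reg}_0$ in that case.

**Lemma 1** If the features have $b$ bits, some function in $\mathcal F$ induces the same order and the same ties as $f^*$, and all its positive margins are at least $2^{-O(N(b+\log N))}$.

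*Proof.* Let $d$ range over the integer vectors with $\|d\|_\infty\le2^{b+1}$. Impose $w\ge0$, $w\cdot d\ge1$ if $w^*\cdot d>0$, and $w\cdot d=0$ if $w^*\cdot d=0$. A multiple of $w^*$ is feasible, so this polyhedron has a vertex. By Cramer's rule its entries are at most $N!\,2^{(b+1)N}$. Normalize it to the simplex. □

### 2.1 Noise conditions

*Tsybakov noise* with constant $A\ge1$ and exponent $\beta\in(0,1]$ means that
$$\Pr\{|\kappa(x,x')|<s,\ f^*(x)\ne f^*(x')\}\le As^\beta\qquad(0<s\le1).\tag{4}$$
The condition for a larger exponent implies the one for $\beta=1$.

We work with a weaker condition. A pair $(x_1,x_4)$ *encloses* $(x_2,x_3)$ if $f^*(x_1)\ge f^*(x_2)\ge f^*(x_3)\ge f^*(x_4)$. An *envelope* is a symmetric measurable function $\psi$ on pairs such that $|\kappa|\le\psi\le1$, and $\psi(x_1,x_4)\ge\psi(x_2,x_3)$ whenever the first pair encloses the second. Its *masking function* is
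$$M(s)=\mathbb E[\psi;\ |\kappa|<s].$$
The function $\mathbf 1\{f^*(x)\ne f^*(x')\}$ is always an envelope, and for it $M(s)$ is the left side of (4). Under strong stochastic transitivity $|\kappa|$ itself is an envelope, and $M(s)\le s$. The envelope is used only in the analysis. These notions depend on $f^*$ only through its order, so they are unaffected by Lemma 1.

### 2.2 Parameters and estimation

Given $\varepsilon,\rho,s,\delta\in(0,1)$, we set
$$Q=\lceil100N\log_2(2/\rho)/\varepsilon\rceil,\qquad\Delta=Q^{-31},\qquad\theta=\Delta^3/Q,\qquad T=(24/\theta^2)^2,$$
$$K=2Q^{12}+1,\qquad J=KT,\qquad\tau=\frac{\theta^2}{30J^2},\qquad\zeta=\frac{s\tau}3 .$$
Note that $\tau\ge Q^{-1000}$ and that **$\tau$ does not depend on $s$**.

Time counts arithmetic operations on real numbers, square roots, comparisons and draws of uniform random numbers. To *estimate* the mean of a bounded function of an example, we average it over fresh examples. Accuracy for vectors is in the Euclidean norm. There will be polynomially many estimates, so by Hoeffding's inequality all of them are accurate with probability $1-\delta/3$, at polynomial cost.

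We also draw one unlabeled sample $S$, of polynomial size divisible by $Q^{12}$. The sets defined by at most four strict or weak polynomial inequalities of degree at most two have VC dimension $O(N^2)$. By the uniform convergence theorem [22], with probability $1-\delta/3$ every such set $B$ satisfies
$$\big|\,|S\cap B|/|S|-D(B)\,\big|\le Q^{-12}.\tag{5}$$
From now on we assume that (5) holds and that all estimates are accurate.

## 3 Amplification of weak labels

In this section, we construct synthetic labels $\phi$. In their correlation with the target, every pair with $|\kappa|\ge s$ counts at full strength. The value of $s$ affects only the running time.

**Lemma 2** Let $u$ be a vector-valued function on pairs with $\|u\|\le1$. Let $\lambda\ge0$ be a bounded weight on pairs with $\mathbb E\lambda\le1$. Assume that both can be evaluated in polynomial time. In time polynomial in $1/s$, $1/\tau$, $\sup\lambda$, $\log(1/\delta)$ and the dimension, we can construct polynomial-time functions $\phi$ and $\omega$ on pairs, with $|\phi|\le1$ and $0\le\omega\le1/s$, such that
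$$\mathbb E[\lambda\phi_+]\le\mathbb E[\lambda\omega y;\ \phi>0]+\tau.\tag{6}$$
Moreover, for every unit vector $e$ such that $t=e\cdot u$ satisfies $\kappa t\ge0$,
$$\mathbb E[\lambda t^2;\ |\kappa|\ge s]\le2\,\mathbb E[\lambda\phi t]+3\tau.\tag{7}$$

*Proof.* We maintain a model $\hat\kappa$ with values in $[-1,1]$, initially $0$. Put
$$\omega=\frac1{\max(s,|\hat\kappa|)},\qquad\phi=\omega\hat\kappa,\qquad Z=\omega\cdot\big(\mathbf 1\{\phi>0\},\ u,\ \phi\,uu^\top\big).$$
Viewed as a vector, $Z$ has norm at most $\sqrt3/s$. Compute an estimate $\hat r$ of $r=\mathbb E[\lambda(y-\hat\kappa)Z]$ to within $\tau/4$. If $\|\hat r\|\le3\tau/4$, stop. Otherwise the unit vector $n=\hat r/\|\hat r\|$ has $n\cdot r\ge\tau/2$. Replace $\hat\kappa$ by $\hat\kappa+(\tau s^2/6)\,n\cdot Z$, clipped to $[-1,1]$, and repeat.

The potential $\mathbb E[\lambda(\kappa-\hat\kappa)^2]$ is initially at most $1$, and clipping does not increase it. Each update lowers it by at least $\tau^2s^2/6-\tau^2s^2/12$. So there are at most $12/(\tau s)^2$ updates, and $\hat\kappa$ can be evaluated by replaying them.

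At the end $\|r\|\le\tau$. The first component of $r$ gives (6). Let $W=\mathbb E[\lambda\omega\kappa t]=\mathbb E[\lambda\omega|\kappa||t|]$. Pairing the second component with $e$ and the third with $ee^\top$, we get
$$W\le\mathbb E[\lambda\phi t]+\tau,\qquad\mathbb E[\lambda\phi^2t^2]\le\mathbb E[\lambda\omega\phi\kappa t^2]+\tau\le W+\tau.$$
At each pair, either $\phi^2=1$ or $\omega=1/s$. Hence
$$t^2\,\mathbf 1\{|\kappa|\ge s\}\le\phi^2t^2+\omega|\kappa||t|.$$
The left side of (7) is therefore at most $2W+\tau$, which proves (7). □

## 4 Certificates on product sets

In this section, a candidate ranking is given as an ordered partition of $\mathcal X$ into at most $K$ consecutive parallel slabs, called *blocks*. We write $x\prec x'$ if the block of $x$ is lower than that of $x'$. An *interval* is a union of consecutive blocks. The partition is *fine* if the pairs that lie in a common block and have margin at least $\rho$ have mass at most $Q^{-11}$.

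A *certificate* is a function $c$ from pairs to $[0,1]$ that vanishes unless $x\prec x'$ and has $\mathbb E[cy]\ge\zeta$. It exhibits a weighted set of pairs on which the candidate is worse than random.

### 4.1 Our method

We first remove outliers from each interval, following Dunagan and Vempala [10]. Let $\tilde x=(x,1)$, and for $S'\subseteq S$ let
$$\Sigma(S')=\rho^2\,\mathrm{Id}+\frac1{|S|}\sum_{x\in S'}\tilde x\tilde x^\top.$$
Given an interval $I$, start from $S'=S\cap I$. Delete points with $\tilde x^\top\Sigma(S')^{-1}\tilde x>Q^6$, one at a time, until there are none. Call the result $S_I$, and put $\Sigma_I=\Sigma(S_I)$. The *core* of $I$ is
$$C_I=\{x\in I:\ \tilde x^\top\Sigma_I^{-1}\tilde x\le Q^6\}\supseteq S_I.$$

**Lemma 3** For every interval $I$ we have $D(I\setminus C_I)\le Q^{-4}$. If $I'\subseteq I$, then $S_{I'}\subseteq S_I$.

*Proof.* A deletion multiplies $\det\Sigma$ by $1-\tilde x^\top\Sigma^{-1}\tilde x/|S|\le\exp(-Q^6/|S|)$. The determinant stays between $\rho^{2(N+1)}$ and $(1+\rho^2)^{N+1}$. So the deleted fraction of $S$ is at most $Q^{-6}(N+1)\ln(1+\rho^{-2})\le Q^{-5}$. Every sample point in $I\setminus C_I$ was deleted, and (5) gives the first claim.

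For the second claim, consider the deletions for $I$. As long as $S'\supseteq S_{I'}$, we have $\Sigma(S')^{-1}\preceq\Sigma_{I'}^{-1}$. So no point of $S_{I'}$ is ever deleted. □

Write $\Sigma_I=LL^\top$, and for $x\in C_I$ let $\bar x=L^{-1}\tilde x/(2Q^3)$. Then $\|\bar x\|\le1/2$. Let $u(x,x')=\bar x-\bar x'$ on $C_I\times C_I$, and let $u=0$ elsewhere.

The search for a certificate treats every interval $I$ in turn. It starts from $v_0=0$ and does the following for $j=0,\dots,T-1$.

1. Partition $C_I$ into *cells* according to the block of $x$ and the integer $\lfloor v_j\cdot\bar x\rfloor$.
2. For all cells $B\prec B'$, apply Lemma 2 with $\lambda=\mathbf 1_{B\times B'}$. Consider the two functions
$$c=\mathbf 1_{B\times B'}\qquad\text{and}\qquad c=s\,\omega\,\mathbf 1\{\phi>0\}\,\mathbf 1_{B\times B'}.$$
For each of them, estimate $\mathbb E[cy]$ to within $\zeta$, and return $c$ if the estimate is at least $2\zeta$.
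3. For each cell $B$, obtain by estimation a number $m_B\in[D(B)+\frac1{2J},\,D(B)+\frac1J]$. Let $\lambda=1/m_B$ on each $B\times B$, and let $\lambda=0$ elsewhere. Apply Lemma 2, compute an estimate $g_j$ of $\mathbb E[\lambda\phi u]$ to within $\tau$, and set $v_{j+1}=v_j+g_j$.

Any function returned is a certificate. In step 3 we have $\lambda\le2J$ and $\mathbb E\lambda\le1$. Also $|v_j\cdot u|\le1$ wherever $\lambda>0$. By induction on $j$,
$$\|v_{j+1}\|^2\le\|v_j\|^2+2(1+\tau\|v_j\|)+(1+\tau)^2\le\|v_j\|^2+4.\tag{8}$$
So $\|v_j\|\le2\sqrt T$, there are at most $J$ cells in each round, and the search takes polynomial time.

### 4.2 Analysis at a single scale

In this subsection, we assume that $M(s)\le\tau$ and that the search returns nothing. Fix an interval $I$ and a threshold $z_0\in[-1,1]$. Let $\tilde w=(w^*,-z_0)$, and define the *scale* $R_I>0$ by
$$R_I^2=\tilde w^\top\Sigma_I\tilde w=\rho^2\|\tilde w\|^2+\frac1{|S|}\sum_{x\in S_I}(f^*(x)-z_0)^2.\tag{9}$$
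The vector $e=L^\top\tilde w/R_I$ has unit length. On $C_I$ put
$$z(x)=e\cdot\bar x=\frac{f^*(x)-z_0}{2Q^3R_I}\in\Big[-\frac12,\frac12\Big].\tag{10}$$
Then $t=e\cdot u$ equals $z(x)-z(x')$ on $C_I\times C_I$, and $\kappa t\ge0$ by (1).

We ignore cells of mass zero. The inhomogeneity of a cell $B$ is $\chi_B=\mathbb E[\psi t^2\mid B\times B]\le1$.

**Lemma 4** In some round for $I$, the cells satisfy $\sum_BD(B)\chi_B\le\theta$.

*Proof.* By (8), $\sum_{j<T}e\cdot g_j=e\cdot v_T\le2\sqrt T$. So in some round, step 3 has $\mathbb E[\lambda\phi t]\le2/\sqrt T+\tau$. By (7),
$$\sum_B\frac{D(B)^2\chi_B}{m_B}=\mathbb E[\lambda\psi t^2]\le\mathbb E[\lambda t^2;|\kappa|\ge s]+2JM(s)\le\frac4{\sqrt T}+5\tau+2J\tau\le\frac{\theta^2}2.$$
Since $\sum_Bm_B\le2$ and $\chi_B^2\le\chi_B$, the Cauchy–Schwarz inequality completes the proof. □

Call a pair $(a,b)\in C_I\times C_I$ *tight* if $\psi(a,b)\ge1/Q$ and $\Delta\ge z(a)\ge0\ge z(b)\ge-\Delta$. Define
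$$Y^+=\{x\in C_I: z(x)\ge z(a)\text{ for some tight }(a,b)\},$$
$$Y^-=\{x\in C_I: z(x)\le z(b)\text{ for some tight }(a,b)\},$$
$$F^\pm=\{x\in C_I:\pm z(x)>Q^{-4}\}.$$
The next lemma says that the candidate makes few errors that are visible at scale $R_I$.

**Lemma 5** Among the pairs $(x,x')\in C_I\times C_I$ with $x\prec x'$:

(a) those with $\kappa\ge1/Q$ and $t\ge\Delta$ have mass at most $Q^{-4}$;

(b) those in $F^+\times Y^-$ have mass at most $Q^{-11}$, and so do those in $Y^+\times F^-$.

*Proof.* We use the cells from Lemma 4. For $B\prec B'$, both functions in step 2 have $\mathbb E[cy]\le3\zeta=s\tau$. The first one gives
$$\mathbb E[\kappa;B\times B']\le\tau.\tag{11}$$
The second one and (6) give $\mathbb E[\phi_+;B\times B']\le2\tau$. Since $\phi t\le\phi_++t_-$, inequality (7) yields
$$\mathbb E[t^2;\,B\times B',\,|\kappa|\ge s]\le2\,\mathbb E[t_-;B\times B']+7\tau.\tag{12}$$
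Below, sums run over the at most $J^2$ pairs of cells $B\prec B'$, and $\mu=D(B)D(B')$. We have
$$\sum\mu\le1,\qquad\sum\mu\cdot Q\Delta^{-2}(\chi_B+\chi_{B'})\le2Q\Delta^{-2}\theta=2\Delta.\tag{13}$$

(a) We claim that if $z(a)\ge z(b)$ and $z(b')\ge z(a')$, then
$$(\psi t^2)(a,a')+(\psi t^2)(b',b)\ \ge\ \tfrac12\,(\psi t^2)(a,b)\,\psi(a',b').\tag{14}$$
If $z(b')\ge z(a)$, then $(b',b)$ encloses $(a,b)$. If $z(a')\le z(b)$, then $(a,a')$ encloses $(a,b)$. In either case (14) is clear. Otherwise $z(b)<z(a')\le z(b')<z(a)$. Then both pairs on the left enclose $(b',a')$, and their values of $t$ sum to at least $t(a,b)$. This proves (14).

Let $p=\Pr\{\kappa\ge1/Q,\ t\ge\Delta\mid B\times B'\}$ and $k=\mathbb E[\kappa_-\mid B\times B']$. Draw $(a,b)$ and $(a',b')$ independently from $B\times B'$. Because the distribution is a product, $(a,a')$ and $(b',b)$ are distributed as random pairs from $B\times B$ and $B'\times B'$. If $\kappa(a',b')<0$, then $z(b')>z(a')$ and $\psi(a',b')\ge\kappa_-(a',b')$. So (14) gives
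$$\chi_B+\chi_{B'}\ge\frac{\Delta^2}{2Q}\,pk.$$
By (11), $k\ge p/Q-\tau/\mu$. Hence
$$p^2/Q\le2Q\Delta^{-2}(\chi_B+\chi_{B'})+\tau/\mu.$$
The mass in question is $V=\sum\mu p$, and $V^2\le\sum\mu p^2$. By (13), $V^2\le Q(4\Delta+J^2\tau)\le5Q^{-30}$, which proves (a).

(b) If there is no tight pair, then $Y^\pm$ are empty. Otherwise, let $U^\pm=\{x\in C_I:\pm z(x)\ge\Delta\}$, so that $F^\pm\subseteq U^\pm\subseteq Y^\pm$. Every pair in $U^+\times Y^-$ encloses a tight pair, so it has $\psi\ge1/Q$. It also has $t\ge\Delta$. Thus every cell satisfies
$$D(U^+\mid B)\,D(Y^-\mid B)\le Q\Delta^{-2}\chi_B.$$
For $(a,b)\in B\times B'$ we have $t_-(a,b)\le2\Delta+\mathbf 1\{a\in Y^-\}+\mathbf 1\{b\in U^+\}$. With $p=D(F^+\mid B)\,D(Y^-\mid B')$, it follows that
$$p\,\mathbb E[t_-\mid B\times B']\le2\Delta+Q\Delta^{-2}(\chi_B+\chi_{B'}).$$
Pairs in $F^+\times Y^-$ have $t^2\ge Q^{-8}$ and $\psi\ge1/Q$. So the left side of (12) is at least
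$$Q^{-8}\mu p-\mathbb E[\psi;\,B\times B',\,|\kappa|<s].$$
Multiply (12) by $p\le1$ and sum. For $V=\sum\mu p$ we obtain
$$Q^{-8}V^2\le M(s)+4\Delta+4\Delta+7J^2\tau\le9\Delta\le Q^{-30}.$$
Hence $V\le Q^{-11}$.

The proof for $Y^+\times F^-$ is the same. It uses the pairs in $Y^+\times U^-$, the weight $p=D(Y^+\mid B)D(F^-\mid B')$, and the bound $t_-(a,b)\le2\Delta+\mathbf 1\{a\in U^-\}+\mathbf 1\{b\in Y^+\}$. □

### 4.3 Analysis across scales

The errors of the candidate may have exponentially small margins. We now show that they become visible in the core of some interval.

**Theorem 6** Assume (1), $M(s)\le\tau$, and that the partition is fine. If
$$\mathbb E[\kappa;\ x\prec x',\ f^*(x)-f^*(x')\ge\rho]\ge2/Q,$$
then the search returns a certificate.

*Proof.* Suppose that it returns nothing. Let $G$ be the set of pairs $(a,b)$ with $a\prec b$, margin at least $\rho$, and $\kappa(a,b)\ge1/Q$. Its mass is at least $1/Q$.

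We first choose $z_0$. For fixed $a$, consider the points $b$ with $f^*(b)\le f^*(a)$ such that $\{x:f^*(b)\le f^*(x)\le f^*(a)\}$ has mass below $1/(2Q)$. These points have total mass at most $1/(2Q)$. So for $x''\sim D$, the pairs of $G$ with $f^*(a)\ge f^*(x'')\ge f^*(b)$ have expected mass at least $1/(4Q^2)$. Fix $z_0\in[-1,1]$ such that
$$G_0=\{(a,b)\in G:\ f^*(a)\ge z_0\ge f^*(b)\}$$
has at least this mass.

For $k=0,\dots,Q$, we construct an interval $I_k$ and a set $G_k\subseteq G_0\cap(I_k\times I_k)$ such that
$$\Pr(G_k)\ge\tfrac14Q^{-2}-7kQ^{-4},\qquad R_{I_k}\le3\cdot2^{-k}.$$
The choice $I_0=\mathcal X$ works by (9), since $\|\tilde w\|^2\le2$.

Given $I=I_k$, write $R=R_I$. Remove from $G_k$ the pairs with an endpoint outside $C_I$, and the pairs with $t\ge\Delta$. By Lemmas 3 and 5(a), this removes mass at most $3Q^{-4}$. Since $Q\ge100$, some pairs remain. Each remaining pair is tight, so it lies in $Y^+\times Y^-$. Its margin is at least $\rho$, so (10) gives
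$$\rho\le2Q^3R\Delta\le R/Q.\tag{15}$$
For $k=Q$ this is a contradiction, because $3\cdot2^{-Q}<\rho$. It remains to construct $I_{k+1}$ and $G_{k+1}$ for $k<Q$.

Call a block of $I$ *high* if the part of $F^+$ in this block and the lower ones has mass above $Q^{-7}$. Call it *low* if the part of $F^-$ in this block and the higher ones has mass above $Q^{-7}$. The high blocks form a final segment of $I$, and the low blocks form an initial segment. Let $I_{k+1}$ be the union of the other blocks of $I$.

Pairs in $F^+\times Y^-$ have $t\ge\Delta$, so by (15) their margin is at least $\rho$. By fineness and Lemma 5(b), those whose first block is no higher than the second have mass at most $2Q^{-11}$. Therefore the part of $Y^-$ in high blocks has mass at most $2Q^{-4}$. Likewise, the part of $Y^+$ in low blocks has mass at most $2Q^{-4}$.

Remove the remaining pairs $(a,b)$ with $a$ in a low block or $b$ in a high block, and call the result $G_{k+1}$. The total loss is at most $7Q^{-4}$. Since $a\prec b$, both endpoints of a surviving pair lie in $I_{k+1}$.

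Finally we bound $R'=R_{I_{k+1}}$. By Lemma 3, $S_{I_{k+1}}\subseteq C_I\cap I_{k+1}$. Each of the sets $F^\pm\cap I_{k+1}$ has mass at most $Q^{-7}$. By (5), they together contain at most a $4Q^{-7}$ fraction of $S$. Points of $S_{I_{k+1}}$ outside these sets have $|f^*-z_0|\le2R/Q$. All points of $S_{I_{k+1}}$ have $|f^*-z_0|\le Q^3R'$, by (10) for $I_{k+1}$. So (9) gives
$$R'^2\le2\rho^2+\frac{4R^2}{Q^2}+\frac4QR'^2.$$
Together with (15), this implies $R'\le R/2$. □

## 5 Reduction from ranking to the search for certificates

In this section, we turn certificates into cutting planes. We use the shallow-cut step of the ellipsoid method [13, Section 3.3]. Let $\mathcal E=\{w_0+Pv:\|v\|\le1\}\subset\mathbb R^N$, and let $w=w_0+Pv$ with $\|v\|\le1/(4N)$. For any $g\ne0$, this step computes in polynomial time an ellipsoid that contains $\{w'\in\mathcal E:g\cdot(w'-w)\ge0\}$ and has volume at most $e^{-1/(10N)}\,\mathrm{vol}\,\mathcal E$.

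**Theorem 7** There is an algorithm that, given $\varepsilon,\rho,s,\delta\in(0,1)$, runs in time polynomial in $N$, $\log(2/\rho)$, $1/\varepsilon$, $1/s$ and $\log(1/\delta)$, and has the following property. Let $D$ be any distribution on $[-1,1]^N$. Assume (1), and assume that some envelope has $M(s)\le\tau$, where $\tau\ge Q^{-1000}$ is as in Section 2.2. Then with probability at least $1-\delta$ the algorithm outputs $f\in\mathcal F$ with $\mathrm{Reg}_\rho(f)\le\varepsilon$.

*Proof.* Let
$$\gamma=\frac{\zeta}{80N^3},\qquad\ell=\frac{\gamma\rho}3,\qquad r_0=\frac{\zeta\gamma\ell}{8N}.$$
We maintain an ellipsoid $\mathcal E$ that contains the cube $W^*=w^*+[0,r_0]^N$. Initially it is the ball of radius $2$ about the origin. Write $d=x-x'$. Each iteration has four steps.

*Choosing a candidate.* Draw $v$ uniformly from $[-1,1]^N$ and $o$ uniformly from $[0,1]$. Put
$$w=w_0+\frac{Pv}{4N^2},\qquad h(x)=\Big\lfloor \frac{w\cdot x}{\ell}+o\Big\rfloor.$$
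Call a pair *bad* if $|w\cdot d|<\gamma\|P^\top d\|$, or if $|w\cdot d|<\gamma\ell$ while $h(x)\ne h(x')$.

For a fixed pair, the first event has probability at most $4N^3\gamma$. To see this, condition on all coordinates of $v$ except the one at which $P^\top d$ is largest in absolute value. The second event has probability at most $\gamma$ over $o$. So the expected mass of bad pairs is at most $\zeta/16$, and with probability at least $1/2$ it is at most $\zeta/8$.

We estimate this mass to within $\zeta/16$, and redraw until the estimate is at most $3\zeta/16$. The bad pairs then have mass at most $\zeta/4$. With probability $1-\delta/3$, logarithmically many draws suffice in every iteration. If some coordinate of $w$ is negative, we cut with the corresponding unit vector, which keeps $W^*$, and go to the next iteration.

*Forming the blocks.* Sort $S$ by $h$, and mark the values of $h$ at the positions $i|S|/Q^{12}$ for $i=1,\dots,Q^{12}$. The blocks are the preimages of the marked values and of the maximal ranges of unmarked values. There are at most $K$ of them. By (5), each unmarked block has mass at most $2Q^{-12}$.

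A pair that is not bad and has margin at least $\rho$ satisfies
$$\rho\le w^*\cdot d\le|w\cdot d|+2\|P^\top d\|\le3|w\cdot d|/\gamma.$$
So it has $|w\cdot d|\ge\ell$, and hence $h(x)\ne h(x')$. The pairs in a common block with margin at least $\rho$ thus have mass at most $2Q^{-12}+\zeta/4\le Q^{-11}$. The partition is fine.

*Searching.* Run the search of Section 4. If it returns nothing, output $f(x)=w\cdot x/\|w\|_1$. (The event $w=0$ has probability zero.) If $f(x)\le f(x')$, then either $x\prec x'$ or the two lie in a common block. By Theorem 6 and fineness,
$$\mathrm{Reg}_\rho(f)\le2/Q+Q^{-11}\le\varepsilon.$$

*Cutting.* Otherwise, take the certificate $c$ and set it to zero on the bad pairs. Then $\mathbb E[cy]\ge3\zeta/4$. Wherever $c>0$, we have $w\cdot d<0$ and $|w\cdot d|\ge\gamma\max(\ell,\|P^\top d\|)$. Let
$$g=\mathbb E\Big[\frac{c\,y\,d}{|w\cdot d|};\ c>0\Big].$$
Then $g\cdot w\le-3\zeta/4$, and $g\cdot w^*\ge0$ by (1). For $w'\in W^*$ we have $|g\cdot(w'-w^*)|\le2Nr_0/(\gamma\ell)=\zeta/4$. So $g\cdot(w'-w)\ge\zeta/2$.

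The vector $P^\top g$ is the mean of a function of norm at most $1/\gamma$. We can therefore compute an estimate $\hat g$ with $\|P^\top(\hat g-g)\|\le\zeta/8$. Since $w$ and $w'$ lie in $\mathcal E$, we get $\hat g\cdot(w'-w)\ge\zeta/4$ for all $w'\in W^*$. So the cut with $\hat g$ keeps $W^*$.

The volume of $\mathcal E$ is initially at most $4^N$ and never falls below $r_0^N$. So there are at most $10N^2\ln(4/r_0)$ cuts before the algorithm produces its output. □

Since $\tau$ does not depend on $s$, any polynomial decay of $M$ is enough.

**Corollary 8** Assume (1) and Tsybakov noise (4), or more generally $M(s)\le As^\beta$ for some envelope and all $s\in(0,1]$. Let $A\ge1$ and $\beta\in(0,1]$ be given. For every $D$, with probability at least $1-\delta$, we can find $f\in\mathcal F$ with $\mathrm{Reg}_\rho(f)\le\varepsilon$ in time
$$\big(AN\log_2(2/\rho)/\varepsilon\big)^{O(1/\beta)}\cdot\mathrm{polylog}(2/\delta).$$
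If the features have $b\ge1$ bits, we can achieve $\mathrm{Con}(f)\ge\mathrm{Con}(f^*)-\varepsilon$ in time $(ANb/\varepsilon)^{O(1/\beta)}\,\mathrm{polylog}(2/\delta)$.

*Proof.* Apply Theorem 7 with $s=(\tau/A)^{1/\beta}$. For the second claim, use Lemma 1 and (2). □

We now return to the AUC. Let the instances have binary labels with mean $\pi\in(0,1)$, and let $\eta(x)=\Pr\{Y=1\mid x\}$. Suppose that the learner sees $y=Y-Y'$ with an unknown symmetric probability $q(x,x')$, and sees $y=0$ otherwise. Given the instances, the erasure is independent of the labels. An erased comparison looks the same as a pair of equal labels. The case $q=1$ is ordinary AUC maximization.

**Corollary 9** Suppose that $\eta$ is a nondecreasing function of some $f^*\in\mathcal F$, and that $\Pr\{q<s\}\le As^\beta$ for all $s\in(0,1]$, where $A\ge1$ and $\beta\in(0,1]$ is fixed. Let $A$, $\beta$ and $\pi$ be given. With probability at least $1-\delta$, in time polynomial in $A$, $N$, $\log(2/\rho)$, $1/\varepsilon$, $1/(\pi(1-\pi))$ and $\log(1/\delta)$, we can find $f\in\mathcal F$ with
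$$\mathrm{AUC}(f)\ge\mathrm{AUC}(f^*)-\Pr\{0<f^*(x^+)-f^*(x^-)<\rho\}-\varepsilon.$$
Here $x^+$ and $x^-$ are independent positive and negative instances. For $b$-bit features the middle term can be omitted, with $\log(2/\rho)=O(N(b+\log N))$.

*Proof.* Let $\kappa^0=\eta(x)-\eta(x')$. Then $\kappa=q\kappa^0$ satisfies (1), and $|\kappa^0|$ is an envelope. If $|\kappa|<s$, then $|\kappa^0|<\sqrt s$ or $q<\sqrt s$. So $M(s)\le2As^{\beta/2}$, and Corollary 8 applies.

By (2) and (3) for the comparisons without erasure,
$$\pi(1-\pi)\big(\mathrm{AUC}(f^*)-\mathrm{AUC}(f)\big)\le\mathbb E[\kappa^0_+;\ f(x)\le f(x')].$$
Since $\kappa^0_+\le\eta(x)(1-\eta(x'))$, the pairs with margin in $(0,\rho)$ account for at most the middle term. For any $\sigma\in(0,1]$, the pairs with margin at least $\rho$ contribute at most $\mathrm{Reg}_\rho(f)/\sigma+A\sigma^\beta$. Put $\varepsilon'=\pi(1-\pi)\varepsilon/2$, choose $\sigma=(\varepsilon'/A)^{1/\beta}$, and learn to regret $\sigma\varepsilon'$. The last claim follows from Lemma 1. □

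## 6 Necessity of polynomial decay

In this section, we show that the noise condition cannot be weakened unless noisy classification is tractable as well.

In the *Massart problem*, points with $b$-bit coordinates in $[-1,1]^n$ are drawn from an arbitrary distribution and labeled by a halfspace. Each label is flipped with a point-dependent probability of at most $\nu<1/2$. We say that the problem is *easy* if, for every fixed $\nu$, some $\mathrm{poly}(n,b,1/\varepsilon_0)$-time algorithm finds with probability $3/4$ a classifier whose error is within $\varepsilon_0$ of the optimum. This is impossible for statistical query algorithms [4]. For real inputs, it is ruled out by the subexponential hardness of LWE [9].

By an *efficient ranker* we mean an algorithm that runs in time $\mathrm{poly}(N,\log(2/\rho),1/\varepsilon)$ and outputs, with probability $0.9$, a polynomial-time function $f$ with $\mathrm{Reg}_\rho(f)\le\varepsilon$. The function $f$ need not be linear.

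**Theorem 10** Each of the following implies that the Massart problem is easy.

(a) For some $\beta\in(0,1]$ and $c<2+2/\beta$, the problems satisfying (1) and (4) with $A=1$ have an efficient ranker that uses at most $\mathrm{poly}(N,\log(2/\rho))\,\varepsilon^{-c}$ examples.

(b) For some positive nondecreasing function $m$ with $m(s)=s^{o(1)}$ as $s\to0$, the problems satisfying (1), and (4) with $m(s)$ in place of $As^\beta$, have an efficient ranker.

*Proof.* (a) Take a Massart problem with marginal $D_0$. Move the threshold slightly so that no grid point lies on the boundary. Append a constant feature and the negations of all features. By Lemma 1, the target is the sign of some $f^*\in\mathcal F$ with $|f^*|\ge\rho=2^{-\mathrm{poly}(n,b)}$ on the support of $D_0$.

For a small $q>0$, let $D$ draw from $D_0$ with probability $q$ and return the origin otherwise. Put $s_0=q^{2/\beta}$. We label the pairs as follows, where $x,x'\neq 0$.

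- The pair $(x,0)$ gets the noisy label of $x$, and $(0,x)$ gets its negation.
- The pair $(0,0)$ gets a fair random sign.
- The pair $(x,x')$ gets a random sign with mean $s_0\,\mathrm{sign}(f^*(x)-f^*(x'))$, where $\mathrm{sign}(0)=0$.

Then (1) holds. Take $2q\le1-2\nu$. The left side of (4) is $0$ for $s\le s_0$, at most $q^2=s_0^\beta$ for $s\le1-2\nu$, and at most $2q$ for all $s$. So (4) holds with $A=1$.

We simulate these examples from the Massart examples, using fair signs for pairs of the third kind. This changes the distribution of one example by at most $q^2s_0=q^{2+2/\beta}$ in total variation. Run the ranker with $\varepsilon=q\varepsilon_0/2$. Its whole input changes by at most
$$\mathrm{poly}(n,b)\,(2/\varepsilon_0)^c\,q^{2+2/\beta-c},$$
which is below $0.1$ for a suitable inverse-polynomial $q$. So with probability at least $0.8$ it returns $f$ with $\mathrm{Reg}_\rho(f)\le\varepsilon$.

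Classify $x$ as positive if $f(x)>f(0)$. The excess error of this classifier is the integral of $|\kappa(x,0)|$ under $D_0$ over the points where it differs from the target. Each such point contributes to the regret through $(x,0)$ or $(0,x)$. So the excess error is at most $\varepsilon/(q(1-q))\le\varepsilon_0$.

(b) The ranker uses at most $\mathrm{poly}(N,\log(2/\rho))\,\varepsilon^{-c}$ examples for some $c$. Choose $\beta\in(0,1]$ with $c<2+2/\beta$, and use the same construction. For all small enough $q$, we have $q^2=s_0^\beta\le m(s_0)$ and $2q\le m(1-2\nu)$. So the constructed problem obeys the bound $m$, and the argument for (a) applies. □

The sampling assumption is also needed. If $x$ and $x'$ may come from different distributions, then taking $x'=0$ gives the Massart problem itself.

## 7 Conclusion and Future Work

We have shown that a linear Bayes ranking can be learned from noisy comparisons of i.i.d. instances under Tsybakov noise of any fixed exponent. The result holds for every distribution on $[-1,1]^N$, and the time is polynomial in the dimension, the inverse accuracy, the noise constant, and either the logarithm of the inverse margin or the bit length. Unless the Massart problem is easy, the exponent $O(1/\beta)$ has the right order, and no subpolynomial noise bound suffices. Under the same assumption, treating the pairs as a generic classification sample discards the structure that makes the problem tractable.

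Two questions remain open. The first is whether Lemma 2 can be combined with soft margin optimization to give a method of low polynomial degree. The second is whether the tolerance $\tau$ in Theorem 7 can be made independent of $N$.
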